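# On KKT Point Computation for Multiple-Access Channels with a Binary or Ternary Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for the capacity region of the discrete memoryless multiple-access channel (MAC) search for a Karush–Kuhn–Tucker (KKT) point of the weighted sum-rate. We determine the complexity of this search for channels with positive rational transition probabilities, when the number of users, the weights and all input alphabets but one are fixed. For two users, one of them binary, an $\varepsilon$-KKT point can be found in time polynomial in the size of the channel and in $\log(1/\varepsilon)$. In every other case, beginning with one ternary user, the problem is CLS-complete. In these cases it is also CLS-hard to come within a certain constant distance of a KKT point, NP-hard to come that close to a local maximum, and coNP-hard to decide whether the KKT conditions are sufficient for optimality. Hardness holds for channels whose transition probabilities take at most five values, all within a factor of three. It is proved by simulating quadratic programs that are known to be hard.

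## I. Introduction

For a single-user channel, the KKT conditions characterize the optimal inputs, and the Arimoto–Blahut algorithm [1], [2] approaches one of them. Much of the work on MAC capacity computation has tried to carry this method over. Watanabe [3] did so for the sum capacity of two users with binary output, after modifying the conditions. Their sufficiency was then claimed for all *elementary* MACs, in which no input alphabet is larger than the output alphabet [4], and a generalized Arimoto–Blahut algorithm was based on this claim [5]. Bühler and Wunder [6] refuted the claim by exhibiting a KKT point that is a saddle. For a three-parameter family of binary channels and ordered weights, they also showed that an interior stationary point is unique if it exists, and can be found by bisection.

Later work has concentrated on the optimal value. It can be bounded by convex relaxation [7], and it is NP-hard to compute to inverse-cubic accuracy [8]. For two users, one of them binary, the sum capacity can be approximated in time polynomial in the inverse accuracy [9]. These results leave open whether the local method itself can be carried out. Can one efficiently find some KKT point, or some local maximum? Can one recognize the channels for which every KKT point is optimal?

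**Contributions.** We assume positive rational transition probabilities, and fix the weights and all input alphabets except one. The complexity then depends only on the number $d$ of free parameters in the distributions on the fixed alphabets (Theorem 7).

For $d=1$, bisection finds an $\varepsilon$-KKT point in polynomial time. The other input alphabet and the output alphabet are arbitrary, and no pseudoconcavity is needed.

For $d\ge2$, the same problem is complete for the class CLS of continuous local search problems. Even locating an exact KKT point within a constant $\ell_1$-distance is CLS-hard. So unless CLS has polynomial-time algorithms, no efficiently computable iteration gets near a KKT point of every such channel in polynomially many steps. Locating a local maximum is NP-hard, and recognizing sufficiency of the KKT conditions is coNP-hard. All of this holds for elementary channels and for every fixed positive rational weight vector.

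The hard quadratic programs from which we start are taken from [12] and [14]. Our main step is to realize them by mutual information, using only five transition probabilities.

**Organization.** Section II defines the problem. Section III recalls the results we use and gives the algorithm for one binary input. Section IV constructs the hard channels and ends with the main theorem. Section V lists what remains open.

## II. Problem formulation

Consider a MAC with $K\ge2$ users and $m$ output letters, and rational weights $0<w_1\le\dots\le w_K$. Let $\mathcal D$ be the product of the input simplices, and write $X^k=(X_1,\dots,X_k)$. The largest weighted sum-rate in the capacity region is the maximum over $\mathbf p\in\mathcal D$ of

$$\Psi(\mathbf p)=\sum_{k=1}^K w_k\,I(X_k;Y\mid X^{k-1}); \tag{1}$$

see [6] for $K=2$. Equivalently,

$$\Psi=w_1H(Y)+\sum_{k\ge2}(w_k-w_{k-1})H(Y\mid X^{k-1})-w_KH(Y\mid X^K).$$

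Hence $\Psi$ is concave in each user's distribution separately.

**Notation and conventions.** One user, in any position, is called *free*. It has weight $w_*$, alphabet size $n$ and distribution $q$. The number $K$, the weights, the position of the free user and the other alphabet sizes $n_k\ge2$ are fixed. We call these data the *type* and put

$$d=\sum_{k\text{ not free}}(n_k-1).$$

Thus $d=1$ is the $(2,n;m)$-MAC, and $d=2$ covers the $(3,n;m)$-MAC and the $(2,2,n;m)$-MAC. Constants in $O(\cdot)$ depend only on the type. Information is measured in nats, and unmarked norms are Euclidean.

Transition probabilities are positive rationals, given in binary. We let $\Lambda\ge1$ bound the norms of the gradient and Hessian of $\Psi$ on $\mathcal D$. It can be taken polynomial in $n$, $m$ and the reciprocal of the smallest transition probability.

**Search problem.** A point $\zeta$ of a polytope $P$ is *$\tau$-stationary* for a function $Q$ if

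$$\nabla Q(\zeta)\cdot(\zeta'-\zeta)\le\tau\qquad\text{for all }\zeta'\in P. \tag{2}$$

An *$\varepsilon$-KKT point* is an $\varepsilon$-stationary point of $\Psi$ on $\mathcal D$. For $\varepsilon=0$ these are the usual KKT points. The problem is to find an $\varepsilon$-KKT point, given the channel and $\varepsilon\in(0,1]$ in binary.

## III. KKT points and the $(2,n;m)$-MAC

### A. Complexity of stationary points; relation to prior work

The class CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$, and finding a point at which gradient descent stops is complete for it [10]. Under suitable cryptographic assumptions its complete problems have no polynomial-time algorithms. Finding a KKT point of a quadratic program is one of them [11]. We use a recent refinement of that result and an older theorem.

**Fact A** ([12, Theorem 6.1(i)]). Given $\varepsilon_0>0$ in binary and a rational quadratic $f$ on $[0,1]^B$ whose Hessian has exactly two negative eigenvalues, it is CLS-hard to find $\zeta$ such that $\partial_if(\zeta)\le\varepsilon_0$ whenever $\zeta_i>0$, and $\partial_if(\zeta)\ge-\varepsilon_0$ whenever $\zeta_i<1$.

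**Fact B** ([14]). Given a nonempty rational polytope and rational affine functions $y,t$ on it, it is NP-hard to decide whether $\max(y^2+t)\ge0$.

The upper bound follows by a standard argument, as in [10].

**Lemma 1.** *For every type, finding an $\varepsilon$-KKT point is in CLS.*

*Proof.* Let $T(\mathbf p)$ be the projection of $\mathbf p+\nabla\Psi(\mathbf p)/\Lambda$ onto $\mathcal D$, and let $r=\|T(\mathbf p)-\mathbf p\|$. The projection inequality shows that $\mathbf p$ is an $O(\Lambda r)$-KKT point and that $\Psi(T(\mathbf p))\ge\Psi(\mathbf p)+\Lambda r^2/2$. It therefore suffices to find an approximate fixed point of $T$.

The map $T$ is 2-Lipschitz, and $T$ and $\Psi$ can be evaluated in time polynomial in the input size and the number of digits required. So the problem is in PPAD [16]. Rounding $T$ and $\Psi$ to polynomially many digits gives a neighbor map and a potential that increases except at approximate fixed points. So it is also in PLS. ∎

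### B. Reduction to a search in one dimension

Let $d=1$. Describe the binary user by $p\in[0,1]$, and put $\phi(p)=\max_q\Psi(p,q)$. One user is eliminated in this way in [6] and [9]. Here $\phi$ need not be differentiable and the maximizing $q$ need not be unique. We adapt a bisection for smooth functions (compare [17]), using only that $\Psi(\cdot,q)$ is a smooth lower bound on $\phi$.

**Proposition 2.** *Let $d=1$. Given a rational $p_0\in[0,1]$, one can find in polynomial time an $\varepsilon$-KKT point of value at least $\phi(p_0)-\varepsilon$. The algorithm solves $O(1+\log(\Lambda/\varepsilon))$ concave maximization problems.*

*Proof.* Put $\eta=\varepsilon^2/(200\Lambda)$ and $r_0=\varepsilon/(4\Lambda)$. For rational $p$, the ellipsoid method [18] gives $q(p)$ and a rational $v(p)$ with

$$\Psi(p,q(p))\ge\phi(p)-\eta,\qquad |v(p)-\Psi(p,q(p))|\le\eta.$$

Moving $q(p)$ a fraction $r_0$ of the way to any $q'$ gains at most $\eta$. Hence

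$$\nabla_q\Psi(p,q(p))\cdot(q'-q(p))\le\eta/r_0+\Lambda r_0\le\varepsilon/2.$$

Let $\psi(p)=\partial_p\Psi(p,q(p))$. To *test* $p$, evaluate $\max_{p'\in\{0,1\}}\psi(p)(p'-p)$ within $\varepsilon/8$. If the result is at most $3\varepsilon/8$, then $(p,q(p))$ is an $\varepsilon$-KKT point and we stop. Otherwise the true maximum exceeds $\varepsilon/4$, and the sign of $\psi(p)$ is known.

We maintain a pair $(a,b)$ such that $a$ has failed the test, $\psi(a)(b-a)>0$, and $v(a)\ge\max\{v(b),v(p_0)\}$.

To start, test $p_0$. If it fails, $\psi(p_0)$ points to an endpoint $e$ with $|e-p_0|>r_0$. If $v(e)\le v(p_0)$, take $(p_0,e)$. Otherwise test $e$. If it fails, then $\psi(e)$ points inward, and we take $(e,p_0)$.

In each step let $c=(a+b)/2$. If $v(c)\le v(a)$, replace $b$ by $c$. Otherwise test $c$. If it fails, the new pair consists of $c$ and the member of $\{a,b\}$ to which $\psi(c)$ points.

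The distance $r=|a-b|$ is halved in each step, and every pair satisfies

$$v(a)\ge v(b)\ge\Psi(b,q(a))-2\eta\ge v(a)-3\eta+\varepsilon r/4-\Lambda r^2/2.$$

This is impossible for $r\in(r_0/2,r_0]$, because then $\varepsilon r/4-\Lambda r^2/2>\varepsilon^2/(64\Lambda)>3\eta$. So a test succeeds before such a pair is formed. Every tested point has $v\ge v(p_0)$, so the output has value at least $\phi(p_0)-3\eta$. ∎

## IV. The five-level MAC

From now on $d\ge2$.

### A. Components

Let $\mathcal S=\{0,\pm\frac12,\pm1\}$. A *component* is a function $s$ of the $K$ inputs with values in $\mathcal S$. A list of $R$ components defines a *five-level MAC* with $m=2R$ outputs. The receiver sees the index of a uniformly chosen component $s$, together with a bit that equals 1 with probability $\frac12+\frac s4$. Every transition probability is one of $2/(4m),\dots,6/(4m)$.

Let $\theta(s)=\ln2-H(\frac12+\frac s4)$, where $H$ is the binary entropy function. Then $\theta$ is even, $\theta(0)=0$, and

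$$\theta''(s)=\frac1{4-s^2}\ge\frac14,\qquad(\theta')^{-1}(F)=2\tanh 2F.$$

By (1), a component contributes to $R\Psi$ the amount

$$\sum_kw_k\Big(\mathbb E\,\theta(\mathbb E[s|X^k])-\mathbb E\,\theta(\mathbb E[s|X^{k-1}])\Big). \tag{3}$$

The users with fixed alphabets act only through two signs $v_1,v_2$. If one of these users has at least three letters, map its alphabet onto the pairs $(1,1),(1,-1),(-1,1)$. Otherwise let two binary users supply one sign each. Put $x_i=\mathbb Ev_i$, and let $w_{(i)}$ be the weight of the user supplying $v_i$. In both cases $x$ ranges over a convex polygon $\mathcal X$ with $[0,1]^2\subseteq\mathcal X\subseteq[-1,1]^2$.

The free user has letters $(j,\sigma)\in J\times\{\pm1\}$. Put $z_j=q(j,1)+q(j,-1)$, and call $q$ *balanced* if $q(j,1)=q(j,-1)$ for all $j$. A *form* is a function $\ell=\sum_jz_j\ell(j)$ with all $\ell(j)\in\mathcal S$. We use four groups of components, whose contributions follow from (3).

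1. *Balancing.* The components $\sigma\,1[j=j_0]$, for $j_0\in J$, together contribute
$$w_*\theta(1)-w_*\sum_j\theta\big(q(j,1)-q(j,-1)\big).$$

2. *Penalty on a form $\ell$.* Take $\ell(j)$, $\sigma\ell'(j)$ and $\sigma\ell''(j)$, where $\{|\ell(j)|,\ell'(j),\ell''(j)\}=\{0,\frac12,1\}$. For balanced $q$ they contribute a constant minus $w_*\theta(\ell)$.

3. *Penalty on $x_i$.* The component $v_i$ contributes a constant minus $w_{(i)}\theta(x_i)$.

4. *Coupling of $x_i$ to a form $U$ with $U(j)\in\{0,\pm1\}$.* Write $U(j)=(a(j)+a'(j))/2$ with $a(j),a'(j)\in\{\pm1\}$. Take the components $\sigma(1+a(j)v_i)/2$ and $\sigma(1+a'(j)v_i)/2$.

To evaluate the coupling, put $\bar w=\max\{w_*,w_{(i)}\}$ and

$$g_i(x)=\bar w\,\theta(1)\,\frac{1+x}2-(\bar w-w_*)\,\theta\Big(\frac{1+x}2\Big).$$

For balanced $q$, the conditional means in (3) vanish until the free user is revealed. In either order of the two users, the first component therefore contributes $\sum_jz_jg_i(a(j)x_i)$. The pair contributes

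$$g_i(x_i)+g_i(-x_i)+\big(g_i(x_i)-g_i(-x_i)\big)U. \tag{4}$$

The function $g_i$ is concave. Since $\theta'$ is convex on $[0,1]$, we have $\theta'(\frac12)\le\theta(1)$, and so $g_i'(0)>0$.

Every penalty will be repeated $M$ times. Define

$$f_i(x)=\frac{g_i(x)-g_i(-x)}{Mw_*},\qquad
\Theta_i(x)=\frac{w_{(i)}}{w_*}\theta(x)-\frac{g_i(x)+g_i(-x)-2g_i(0)}{Mw_*}.$$

Then $\Theta_i$ is even, $\Theta_i(0)=0$, and $\Theta_i''\ge2\mu$ with $\mu=w_1/(8w_*)$. The function $f_i$ is odd and $f_i'(0)>0$. We fix $M$, depending only on the type and at least as large as every fixed alphabet, so that on $[-1,1]$

$$16|f_i|\le0.01,\qquad 2|f_i''|+\tfrac{16}3(f_i')^2\le\mu. \tag{5}$$

Finally, put

$$\beta_i=\frac{f_i'(0)^2}{\Theta_i''(0)-\frac{16}3f_i'(0)^2}>0\quad(i=1,2),\qquad\beta_i=-\frac3{28}\quad(i\ge3). \tag{6}$$

### B. Simulation of a quadratic program

The data to be simulated are rational. They consist of a nonempty polytope $P$, affine functions $y=(y_1,\dots,y_N)$ that are nonnegative on $P$, an objective

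$$Q=\alpha_1y_1^2+\alpha_2y_2^2-\sum_{i=3}^N\alpha_iy_i^2,\qquad\alpha_i>0, \tag{7}$$

and an affine map $a:P\to[0,1]^S$. We call $a$ the *display*. Its value will be readable from a coarse approximation of $q$. We first put $P$ in a suitable form.

**Lemma 3.** *Given rational $\gamma_i>0$, one can construct in polynomial time affine functions $\ell=(\ell_r)$ of a vector $c$, and rationals $\nu>0$ and $0<\lambda\le384S$, with these properties:*

- *Each $\ell_r$ has values in $\mathcal S$ at the origin and at the unit vectors.*
- *$P'=\{c\ge0:\ell(c)=0\}$ is an affine copy of $P$. The copy of $\zeta$ has $c_i=\nu\gamma_iy_i(\zeta)$ for $i\le N$, and $S$ further coordinates equal to $a(\zeta)/\lambda$.*
- *On $P'$ we have $\|c\|_1\le0.7$ and $c_1+\dots+c_N\le0.01$.*

*Proof.* Describe $P$ by integer equations in nonnegative variables, including a variable for each $\gamma_iy_i$ and each coordinate of $a$. Multiply all constant terms by a new variable $\xi_0$. Introduce successive doubles of every variable through equations $\xi-\xi'/2=0$. Binary expansion then makes all coefficients of the original equations $0$ or $\pm1$.

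If $\xi_0=\nu=2^{-T}/3$, with $T$ a sufficiently large polynomial, all these variables sum to at most $0.01$. Enforce this value by an equation $\frac32\xi-\frac12=0$ followed by $T$ halvings. These variables sum to less than $2/3$.

Lastly, choose $\lambda=3\cdot2^e$ with $64S\le2^e<128S$. Taking $T\ge e$, double each coordinate of $\nu a$ until it reaches $a/\lambda$. These variables sum to at most $2S/\lambda\le1/96$. ∎

A five-level channel has no exponentially small coefficients. We obtain their effect from chains of penalties. A related chain is used for quadratic programs in [13].

**Proposition 4.** *Given these data and a rational $\tau\in(0,1)$, one can construct in polynomial time an elementary five-level MAC of the given type, a rational $\varepsilon>0$, and a linear map $\pi$ with*

$$\|\pi(q)-\pi(q')\|_1\le384S\,\|q-q'\|_1.$$

*To each $\varepsilon$-KKT point there corresponds a point $\zeta\in P$ such that:*

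1. *$\zeta$ is $\tau$-stationary for $Q$, and $\|\pi(q)-a(\zeta)\|_\infty\le\tau$.*
2. *For an exact KKT point and all $\zeta'\in P$,*
$$\nabla Q(\zeta)\cdot(\zeta'-\zeta)\le\tau\|y(\zeta)\|\big(\|y(\zeta)\|+\|y(\zeta')\|\big).$$
3. *All exact KKT points with $y(\zeta)=0$ have the same value of $\Psi$. There is one if $y$ vanishes somewhere on $P$. None is a local maximum if $\max_PQ>\tau$.*

*Proof.* Let $Y_0$ bound $\|y\|$ on $P$, and put $\tau_1=\tau/(100(1+Y_0^2))$. Choose rational $\gamma_i>0$ with $\big||\beta_i|\gamma_i^2-\alpha_i\big|\le\tau_1$, and apply Lemma 3. Hoffman's bound for rational systems [19, Ch. 10] gives a computable $\kappa$ with polynomially many digits such that

$$\operatorname{dist}(c,P')\le\kappa\|\ell(c)\|\qquad(c\ge0). \tag{8}$$

Next we choose a chain length $L$, and put $\rho=2^{-L}$. The tolerance $\varepsilon$ is chosen last. Below, $C$ denotes computable bounds with polynomially many digits that do not depend on $L$ or $\varepsilon$. The symbol $\Delta$ denotes errors of size at most $C2^{O(L)}\varepsilon^{1/4}$. These errors are zero at exact KKT points.

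*The channel.* The set $J$ has one element for each coordinate of $c$, two for each pair $(i,l)$ with $i\le N$ and $1\le l\le L$, and one idle element. Identify each coordinate of $c$ with its mass $z_j$. Let $u_{il}$ be the difference of the two masses belonging to $(i,l)$. Then $(c,u)$ ranges over

$$Z=\{(c,u):c\ge0,\ \|c\|_1+\|u\|_1\le1\}.$$

Put $u_{i0}=c_i$, $e_{il}=u_{il}-u_{i,l-1}/2$ and $U_i=u_{iL}$. We use $(c,e)$ as coordinates on $Z$. They satisfy

$$U_i=\rho c_i+\sum_l2^{l-L}e_{il},\qquad\|u\|_1\le\sum_{i\le N}c_i+2\|e\|_1. \tag{9}$$

All $\ell_r$, $e_{il}$ and $U_i$ are forms. Take the balancing components, couple $x_i$ to $U_i$ for $i=1,2$, and take $M$ copies of the penalties on $x_1,x_2$, on all $\ell_r$ and $e_{il}$, and on $U_3,\dots,U_N$. The channel is elementary, since $R\ge\max\{|J|,M\}$. Let $\pi(q)$ be $\lambda$ times the vector of display coordinates of $c$.

By (4), on balanced inputs $R\Psi/(Mw_*)$ differs by a constant from

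$$G=\sum_{i\le2}\big(f_i(x_i)U_i-\Theta_i(x_i)\big)-\sum_{i\ge3}\theta(U_i)-\sum_{i,l}\theta(e_{il})-\sum_r\theta(\ell_r(c)). \tag{10}$$

*Step 1: balancing.* Fix an $\varepsilon$-KKT point, and let $\bar q$ be the balanced distribution with the same $z$. Each component is even or odd in $\sigma$. Its contribution is therefore invariant under $\sigma\mapsto-\sigma$, and it is concave in $q$. So it does not decrease when $q$ is replaced by $\bar q$. Concavity and the balancing components give

$$\varepsilon\ge\Psi(\bar q)-\Psi(q)\ge\frac{w_*}{8R}\sum_j\big(q(j,1)-q(j,-1)\big)^2.$$

Since $\nabla\Psi$ is Lipschitz, $(x,c,e)$ is $\varepsilon_1$-stationary for $G$ on $\mathcal X\times Z$, with $\varepsilon_1=\operatorname{poly}(n,m)\sqrt\varepsilon$.

Put $F_i=f_i(x_i)$ for $i\le2$ and $F_i=-\theta'(U_i)$ for $i\ge3$, so that $|F_i|\le1$. For all $(c',e')\in Z$, stationarity says

$$\sum_{i,l}\big(2^{l-L}F_i-\theta'(e_{il})\big)(e'_{il}-e_{il})+\rho\sum_iF_i(c_i'-c_i)-\sum_r\theta'(\ell_r(c))\big(\ell_r(c')-\ell_r(c)\big)\le\varepsilon_1. \tag{11}$$

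*Step 2: the mass constraint is inactive.* Take any $c'\in P'$. Put $e'_{il}=(\theta')^{-1}(2^{l-L}F_i)$ for $i\le2$, and $e'_{il}=0$ otherwise. By (5), $\|e'\|_1\le0.01$, so $(c',e')\in Z$ by (9). Insert this point in (11). Using $\theta''\ge\frac14$, (9), and $F_iU_i\le0$ for $i\ge3$, we get

$$\|e-e'\|^2+\|\ell(c)\|^2\le8\rho+4\varepsilon_1.$$

For large $L$ and small $\varepsilon$, this and (8) give $\|c\|_1\le0.71$, $\sum_{i\le N}c_i\le0.02$ and $\|e\|_1\le0.02$. By (9), we may now use in (11) any $c'\in P'\cup\{c\}$ and any $e'$ with $\|e'-e\|_1\le0.1$.

*Step 3: response of the chains.* Changing one $e_{il}$ by $\pm0.1$ gives $|\theta'(e_{il})-2^{l-L}F_i|\le10\varepsilon_1$. Hence

$$U_i=\rho c_i+h(F_i)+O(\varepsilon_1),\qquad h(F)=\sum_{l=1}^L2^{l-L}(\theta')^{-1}(2^{l-L}F). \tag{12}$$

The function $h$ is odd, with $0\le h'\le\frac{16}3$, $h'(0)=\frac{16}3(1-\rho^2)$ and $h''=O(1)$. We claim that

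$$F_i=\big(\beta_i+O(\rho)\big)\rho c_i+\Delta\qquad(i\le N). \tag{13}$$

For $i\ge3$, equation (12) reads $2\tanh2F_i+h(F_i)=-\rho c_i+O(\varepsilon_1)$. The left side has derivative at least 3 on the range of $F_i$, derivative $\frac{28}3+O(\rho^2)$ at zero, and bounded second derivative. This gives (13).

For $i\le2$, we have $\partial G/\partial x_i=-\Phi_i(x_i)+O(\varepsilon_1)$, where

$$\Phi_i(t)=\Theta_i'(t)-f_i'(t)\big(\rho c_i+h(f_i(t))\big).$$

By (5), $\Phi_i'\ge\mu$ on $[-1,1]$. Also $\Phi_i(0)=-f_i'(0)\rho c_i\le0$. So $\Phi_i$ has a zero $x_i^\circ$ with $0\le x_i^\circ=O(\rho c_i)$, and $x^\circ\in\mathcal X$. Stationarity in the direction of $x^\circ$ gives

$$\mu\|x-x^\circ\|^2\le\sum_{i\le2}\Phi_i(x_i)(x_i-x_i^\circ)=O(\varepsilon_1).$$

On $[0,x_i^\circ]$ we have $\Phi_i'=\Theta_i''(0)-\frac{16}3f_i'(0)^2+O(\rho)$. Solving for $x_i^\circ$ and applying $f_i$ gives (13).

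*Step 4: stationarity on $P$.* For $c'\in P'$ and $e'=e$, (11) yields

$$\rho\sum_iF_i(c_i'-c_i)+\tfrac14\|\ell(c)\|^2\le\varepsilon_1. \tag{14}$$

Let $\hat c$ be the point of $P'$ nearest to $c$, and let $\zeta$ be the corresponding point of $P$. Write $|c|_N$ for the Euclidean norm of the first $N$ coordinates. Taking $c'=\hat c$ and using (8) and (13), we obtain $\|c-\hat c\|\le C\rho^2|c|_N+\Delta$. For small $\rho$ this implies

$$\|c-\hat c\|\le C\rho^2|\hat c|_N+\Delta. \tag{15}$$

Now drop the second term of (14), divide by $\rho^2$, and use (13) and (15):

$$\sum_i\beta_i\hat c_i(c_i'-\hat c_i)\le C\rho\,|\hat c|_N\big(|\hat c|_N+|c'|_N\big)+\Delta.$$

Substitute $\hat c_i=\nu\gamma_iy_i(\zeta)$, do the same for $c'$, and multiply by $2/\nu^2$. This gives

$$\nabla Q(\zeta)\cdot(\zeta'-\zeta)\le(2\tau_1+C\rho)\|y(\zeta)\|\big(\|y(\zeta)\|+\|y(\zeta')\|\big)+\Delta.$$

Moreover, $\|\pi(q)-a(\zeta)\|_\infty\le\lambda\|c-\hat c\|\le C\rho^2+\Delta$. Choose $L$ so that every term $C\rho$ is at most $\tau_1$, and then $\varepsilon$ so that every $\Delta$ is at most $\tau/2$. These choices, and those of Step 2, need only polynomial $L$ and $\log(1/\varepsilon)$. This proves parts 1 and 2.

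*Step 5: points with $y(\zeta)=0$.* At an exact KKT point of this kind, $q$ is balanced. By (15), $c=\hat c$, and Step 3 gives $x=0$ and $e=0$. Thus $G=0$.

Conversely, take a balanced input with $x=0$, $e=0$, $c\in P'$ and $|c|_N=0$. The gradient of (10) vanishes there. The derivatives of $\Psi$ in the directions that unbalance $q$ vanish by symmetry. So this input is a KKT point.

Suppose $Q(\zeta^*)>\tau$, and let $c^*\in P'$ correspond to $\zeta^*$. Put

$$F_i^*=\beta_i\rho c_i^*,\qquad e_{il}^*=4\cdot2^{l-L}F_i^*,\qquad x_i^*=F_i^*/f_i'(0)\quad(i\le2).$$

For small $\rho$, some balanced input realizes $(x^*,c^*,e^*)$. Move a fraction $t$ of the way from the KKT point to that input. Along this segment $\ell=0$. Up to $O(\rho^4(c_i^*)^2)$, the coefficient of $t^2$ in the terms of (10) with index $i$ is

$$\rho c_i^*F_i^*-\frac{(F_i^*)^2}{2\beta_i}\quad(i\le2),\qquad
-\frac18\Big(\rho c_i^*+\frac{16}3F_i^*\Big)^2-\frac83(F_i^*)^2\quad(i\ge3).$$

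Both expressions equal $\beta_i\rho^2(c_i^*)^2/2$. The total coefficient is thus at least

$$\tfrac12\rho^2\nu^2\big(Q(\zeta^*)-\tau_1Y_0^2-C\rho^2\big)>0.$$

So $G>0$ for small $t>0$, which proves part 3. ∎

### C. Locating a KKT point

To obtain hardness at constant distance, we let the display hold codewords that encode the solution. The devices for this are borrowed: decreasing gate weights as in [11], shifted digit extraction as in [20], and error-correcting codes as in [21]. We use binary codes with polynomial-time encoders and decoders that correct a fixed fraction $\delta_0\in(0,1)$ of errors [22]. Put $\delta=\delta_0/2000$.

**Proposition 5.** *For elementary five-level MACs of any type with $d\ge2$, it is CLS-hard to find an input within $\ell_1$-distance $\delta$ of an $\varepsilon$-KKT point, with $\varepsilon$ given in binary.*

*Proof.* Take an instance of Fact A. A $\tau_0$-stationary point of $-f$ satisfies $\zeta_i\partial_if\le\tau_0$ and $-(1-\zeta_i)\partial_if\le\tau_0$. For small enough $\tau_0$, rounding the coordinates within $\sqrt{\tau_0}$ of 0 or 1 therefore solves the instance. Choose $E\ge2$ so that every point of the box within sup-distance $2^{1-E}$ of a $\tau_0/2$-stationary point is $\tau_0$-stationary. Both $\log(1/\tau_0)$ and $E$ can be polynomial.

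*An encoding circuit.* We use gates $b_g=\max\{0,A_g(\zeta,b_1,\dots,b_{g-1})\}$, $g=1,\dots,T$, with $A_g$ affine. They can express Boolean operations and the truncation $[\,\cdot\,]$ to $[0,1]$.

For $l=0,\dots,2B-1$ and each $i$, start from $t=\zeta_i/2+l2^{-E}/(2B)$. With $W=8B2^E$, repeat $E$ times the step

$$o\leftarrow[W(t-\tfrac12)],\qquad t\leftarrow[2t-o].$$

If the initial $t$ is at distance at least $1/W$ from $2^{-E}\mathbb Z$, the values $o$ are its first $E$ binary digits. For each $i$, at most one shift $l$ violates this condition. So at least half of the shifts are *good*, meaning that all their digits are correct. A good shift describes a point of the box within sup-distance $2^{1-E}$ of $\zeta$.

For each shift, apply the encoder to its $BE$ values and truncate the outputs. The resulting $2B$ blocks have $S$ output gates in total. Let $b^*(\zeta)$ denote the values of all gates.

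*The program.* Let $P$ consist of all $(\zeta,b)$ with $\zeta\in[0,1]^B$ and $\max\{0,A_g\}\le b_g\le\bar b_g$. Here $\bar b_g$ bounds $b_g^*$, and equals 1 for output gates. The output gates form the display.

Let $\Gamma\ge1$ bound the sum of the absolute coefficients of $b$ in each $A_g$, and put $\omega=1/(3\Gamma)$. Choose $\eta>0$ with $\eta\sum_g\omega^g\bar b_g\le\tau_0/4$, and define

$$Q_0(\zeta,b)=-f(\zeta)-\eta\sum_g\omega^gb_g.$$

By rational completion of squares and the law of inertia, $Q_0$ has the form (7) plus an affine function $t_0$. Adding constants to the $y_i$ makes them nonnegative and changes only $t_0$. Replace $t_0$ by $-(V-t_0/(2V))^2$, with $V$ large. The result $Q$ has the form (7), and its gradient differs from that of $Q_0$ by $-t_0\nabla t_0/(2V^2)$. Given $\tau$, we choose $V$ so that every $\tau$-stationary point of $Q$ is $2\tau$-stationary for $Q_0$. Now apply Proposition 4, and let $(\zeta,b)$ correspond to an $\varepsilon$-KKT point.

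Comparison with the points $(\zeta',b^*(\zeta'))$ shows that $\zeta$ is $(2\tau+\tau_0/4)$-stationary for $-f$.

Next put $s_g=b_g-\max\{0,A_g\}\ge0$ and $D_g=b_g-b_g^*(\zeta)$. Induction gives $|D_g-s_g|\le\sum_{g'<g}\Gamma^{g-g'}s_{g'}$. Consequently

$$\sum_g\omega^gD_g\ge\frac12\sum_g\omega^gs_g\ge\frac12\omega^T\max_g|D_g|.$$

Comparison with $(\zeta,b^*(\zeta))$ bounds the left side by $2\tau/\eta$. We choose $\tau\le\tau_0/8$ so small that $\tau+4\tau\omega^{-T}/\eta\le\delta$.

*Decoding.* Suppose $\|\tilde q-q\|_1\le\delta$. Then $\pi(\tilde q)$ is within $\ell_1$-distance $385\delta S$ of the true outputs of the circuit. Some good block has mean error at most $770\delta$. After rounding, at most a fraction $1540\delta<\delta_0$ of its bits is wrong. We decode all blocks and test each resulting point for $\tau_0$-stationarity. At least one passes, and it solves the given instance. ∎

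### D. Local maxima and sufficiency of the KKT conditions

Homogeneous objectives have been used to prove hardness of local optimization in quadratic programming [15], also with two negative eigenvalues [12, Corollary B.1]. Local maxima can be created by arbitrarily small perturbations, so those results do not pass through an approximate simulation. We use the relative error bound in part 2 of Proposition 4, together with a gap in the stationary values.

**Proposition 6.** *For elementary five-level MACs of any type with $d\ge2$, it is NP-hard to find an input within $\ell_1$-distance $\delta$ of a local maximum of $\Psi$. It is coNP-hard to decide whether every KKT point is a global maximum, and likewise whether every KKT point is a local maximum.*

*Proof.* Take an instance $(P_0,y,t)$ of Fact B. Shifting $y$, adjusting $t$ and rescaling, we may assume $0\le y\le1$ and $|t|\le\frac12$. The image of $P_0$ under $(y,t)$ is a polygon, possibly degenerate, whose vertices $(y_v,t_v)$ have polynomial bit length. Put

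$$\chi(\xi)=\max_v\,(2\xi y_v+t_v)-\xi^2.$$

Let $\Xi$ consist of all $y_v$ and all ratios $(t_{v'}-t_v)/(2y_v-2y_{v'})$ with $y_v\ne y_{v'}$. We can compute $D\ge1$, with polynomially many digits, such that each of the following is zero or at least $1/D$ in absolute value: the differences $y_v-y_{v'}$, the values $y_v^2+t_v$, and the values $\chi(\xi)$ for $\xi\in\Xi$.

*A gap.* Let $(y,t)$ be $\tau_0$-stationary for $y^2+t$. Then $0\le\chi(y)-(y^2+t)\le\tau_0$. Write $(y,t)$ as a convex combination of vertices. Those at which $2yy_v+t_v$ misses its maximum by more than $\sqrt{\tau_0}$ have total weight at most $\sqrt{\tau_0}$. If the others share one value $y_v$, then $|y-y_v|\le\sqrt{\tau_0}$. If not, two of them place $y$ within $D\sqrt{\tau_0}$ of a ratio in $\Xi$.

Take $\tau_0=(20D^2)^{-2}$. Since $\chi$ is 4-Lipschitz on $[-1,2]$, the value $y^2+t$ lies within $5D\sqrt{\tau_0}=1/(4D)$ of $\chi(\Xi)$.

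Now replace $t$ by $t+1/(2D)$. Every $\tau_0$-stationary point then has $|y^2+t|\ge1/(4D)$. The maximum of $y^2+t$ is attained at a vertex. It is at least $1/(2D)$ for a yes-instance and negative for a no-instance.

*The program.* Let $P=\{(s\zeta,s):\zeta\in P_0,\ 0\le s\le1\}$, with display $s$, and put

$$y_1=sy,\qquad y_2=\frac{s(1+t)}2,\qquad y_3=\frac{s(1-t)}2.$$

These functions are linear and nonnegative on $P$. Their vector has norm at most $\sqrt2\,s$ and vanishes only for $s=0$. Let

$$Q=y_1^2+y_2^2-y_3^2=s^2(y^2+t),$$

and apply Proposition 4 with $\tau=\tau_0/4$.

Suppose an exact KKT point corresponds to $(s\zeta,s)$ with $s>0$, and let $V=y(\zeta)^2+t(\zeta)$. By part 2, the derivative of $Q$ toward $(s'\zeta',s')$ is at most $2\tau s(s+s')$. We use this three times.

- With $s'=s$, it shows that $\zeta$ is $\tau_0$-stationary, so $|V|\ge1/(4D)$.
- With $s'=0$, it gives $V\ge-\tau$. Hence $V\ge1/(4D)$, and we have a yes-instance.
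- With $s'=1$ and $\zeta'=\zeta$, it gives $V(1-s)\le2\tau$, so $s\ge\frac12$.

For a no-instance, all KKT points therefore have $s=0$. By part 3 they have equal values, and since a global maximum is among them, all are global maxima. For a yes-instance, part 3 gives a KKT point that is not a local maximum, and shows that every local maximum has $s\ge\frac12$. This proves both coNP-hardness claims.

An input within distance $\delta$ of a local maximum determines $s$ within $384\delta+\tau<\frac14$. It therefore decides the instance. ∎

Every exact KKT point is an $\varepsilon$-KKT point. Lemma 1 and Propositions 2, 5 and 6 thus give the main result.

**Theorem 7.** *Fix the number $K\ge2$ of users, positive rational weights, and the alphabet sizes $n_k\ge2$ of all users but one. Let $d=\sum(n_k-1)$ over these users. For channels with positive rational transition probabilities, and with $\varepsilon$ given in binary, the following holds.*

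- *If $d=1$, an $\varepsilon$-KKT point can be found in polynomial time.*
- *If $d\ge2$, finding an $\varepsilon$-KKT point is CLS-complete.*

*Moreover, there is an absolute constant $\delta>0$ such that for $d\ge2$, already on elementary five-level MACs:*

- *finding an input within $\ell_1$-distance $\delta$ of a KKT point is CLS-hard;*
- *finding an input within $\ell_1$-distance $\delta$ of a local maximum is NP-hard;*
- *deciding whether the KKT conditions are sufficient for optimality is coNP-hard.*

## V. Conclusions

The method of [6], eliminating one user and bisecting over the other, extends to a polynomial-time search for $\varepsilon$-KKT points on all positive two-user channels with one binary input. One more letter, or one more binary user, makes the search CLS-complete. Unless P = NP, there is also no polynomial-time test for sufficiency of the KKT conditions on $(3,n;m)$-MACs, in contrast to the simple ordering criteria available in [3] and [6].

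The hardness results concern input distributions and high accuracy. They do not prevent a coarse approximation of the optimal value. On five-level channels, projected gradient ascent also finds an $\varepsilon$-KKT point in time polynomial in the channel size and $1/\varepsilon$, although that point may be far from every exact one.

For one binary input, we have not determined the complexity of approximating an exact KKT point or a local maximum in distance. Our construction also uses noise in an essential way, and it leaves the case of deterministic channels open.
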